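# A Short Proof of the Performance Bound for Approximate Q-Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider discounted stochastic control problems with finitely many states and actions. Cogill, Rotkowitz, Van Roy and Lall [1] showed that if a function $Q$ satisfies the Bellman inequality $Q\le FQ$, then the loss of its greedy policy is bounded in terms of a weighted distance from $Q$ to the optimal Q-function. We prove their theorem, as stated, from the definitions and one telescoping sum. A standard change of the stage cost makes all costs nonnegative, and the theorem then reduces to the fact that the first cost incurred is at most the total cost. The proof uses neither Bellman's equation, nor monotonicity or contractiveness of $F$, nor value iteration.

## 1 Introduction

A policy that is greedy with respect to a sum of local Q-functions can be implemented by several decision makers, each observing only part of the state. In [1], such a sum is computed by linear programming, subject to the Bellman inequality. The guarantee behind this method is [1, Theorem 1]. For finite discounted problems, it bounds the loss of the greedy policy by the approximation error of any function satisfying that inequality.

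The proof in [1] has two parts. The first shows that $Q$ lies below the optimal Q-function. It iterates the Bellman operator, and relies on monotonicity, on the contraction mapping theorem, and on Bellman's equation to identify the limit. The second is a matrix calculation which expresses the cost of the greedy policy through the Bellman residual.

Here we obtain both parts from a single step. We regard $FQ-\min_u Q$ as the stage cost of a new control problem. The new problem has the same performance losses as the old one, and its costs are nonnegative. For such a problem the bound takes one line.

The closest earlier arguments are those of [1] and of de Farias and Van Roy [2], who proved the corresponding bound for cost-to-go functions. Beuchat, Georghiou and Lygeros [3, Theorem 4.1] extend the bound to continuous spaces, taking as their hypothesis that $Q$ lies below the optimal Q-function. Telescoping formulas for the loss of a policy appear in Kakade and Langford [4] and Xie and Jiang [5, Section 4]. We compare these routes with ours after the proof.

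The change of cost is a known device. It is the potential-based shaping of Ng, Harada and Russell [6]. Choosing the potential so that costs become nonnegative is familiar from shortest path algorithms [7], and summing a Bellman inequality along trajectories is the classical verification argument. Our contribution is only the observation that, with the potential $\min_u Q$, this one device proves the whole theorem.

## 2 Dynamic Programming Background

We need only definitions. Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions. Let $g(x,u)$ be a real stage cost of either sign, $p(y\mid x,u)$ the transition probabilities, and $0\le\alpha<1$ the discount factor. The *cost-to-go* of a policy $\pi:\mathcal X\to\mathcal U$ and the *optimal cost-to-go* are

$$
J^\pi(x)=\mathbb E\left[\sum_{t=0}^\infty \alpha^t g(x_t,\pi(x_t))\,\middle|\,x_0=x\right],
\qquad
J^*(x)=\min_\pi J^\pi(x).
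$$

For $J:\mathcal X\to\mathbb R$, we write the mean of $J$ at the next state as

$$
(MJ)(x,u)=\sum_{y\in\mathcal X}p(y\mid x,u)J(y).
$$

As in [1], the *optimal Q-function* and the operator $F$, which acts on functions $Q:\mathcal X\times\mathcal U\to\mathbb R$, are given by

$$
Q^*=g+\alpha MJ^*,
\qquad
FQ=g+\alpha M\Big(\min_u Q(\cdot,u)\Big).
$$

Inequalities between functions are pointwise. When convenient, a function of $x$ is viewed as a function of $(x,u)$ that is constant in $u$.

## 3 Bounding the Performance Loss

A policy $\mu$ is *greedy* with respect to $Q$ if $\mu(x)$ minimizes $Q(x,\cdot)$ for every $x$, with ties broken arbitrarily. The theorem below assumes no structure on $Q$, so it covers in particular the sums of local functions used for decentralized control.

The statement requires a little more notation. For $h:\mathcal X\times\mathcal U\to\mathbb R$, let $h_\mu(x)=h(x,\mu(x))$. Let $P_\mu$ be the matrix whose $(y,x)$ entry is $p(y\mid x,\mu(x))$. Thus, if $x_0$ has distribution $\nu$, then under $\mu$ the state $x_t$ has distribution $P_\mu^t\nu$. Finally, let $\|J\|_{1,\nu}=\sum_x\nu(x)|J(x)|$.

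**Theorem 1** ([1, Theorem 1])**.** *Let $Q\le FQ$, let $\mu$ be greedy with respect to $Q$, and let $\nu$ be any probability distribution on $\mathcal X$. Then $\omega=(1-\alpha)(I-\alpha P_\mu)^{-1}\nu$ is a probability distribution, and*

$$
\|J^\mu-J^*\|_{1,\nu}\le\frac1{1-\alpha}\,\|Q^*_\mu-Q_\mu\|_{1,\omega}.
$$

*Proof.* By the geometric series,

$$
\omega=\sum_{t=0}^\infty(1-\alpha)\alpha^tP_\mu^t\nu, \tag{1}
$$

which is a mixture of probability distributions and hence is one itself.

Let $V=Q_\mu=\min_uQ(\cdot,u)$. Give the system the new stage cost

$$
\tilde g=FQ-V=g+\alpha MV-V,
$$

and mark the quantities of this new problem with a tilde. Under any policy $\pi$ started at $x$, the added costs telescope, since $V$ is bounded:

$$
\tilde J^\pi(x)-J^\pi(x)=\sum_{t=0}^\infty\Big(\alpha^{t+1}\,\mathbb E\,V(x_{t+1})-\alpha^t\,\mathbb E\,V(x_t)\Big)=-V(x). \tag{2}
$$

Hence $\tilde J^*=J^*-V$ and $\tilde Q^*=\tilde g+\alpha M\tilde J^*=Q^*-V$.

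The new costs are nonnegative, because $FQ\ge Q\ge V$. So $\tilde J^*\ge0$, and therefore $0\le\tilde g\le\tilde Q^*$. Using (2) for the first equality and (1) for the second,

$$
\|J^\mu-J^*\|_{1,\nu}
=\nu^T(\tilde J^\mu-\tilde J^*)
\le\nu^T\tilde J^\mu
=\frac{\omega^T\tilde g_\mu}{1-\alpha}
\le\frac{\omega^T\tilde Q^*_\mu}{1-\alpha}
=\frac{\|Q^*_\mu-Q_\mu\|_{1,\omega}}{1-\alpha}. \tag{3}
$$

∎

Written in the original costs, (3) passes through the same intermediate quantities as the proof in [1]. The saving is in the justification. There, the two inequalities come from the monotone convergence of $F^nQ$ to $Q^*$, and the middle equality comes from a separate matrix calculation. Here, once (2) is known, the inequalities only drop or add a nonnegative cost, and the equality is the definition of discounted cost.

The shortest alternative we know starts from the performance difference identity of [4], which in our notation reads

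$$
\nu^T(J^\mu-J^*)=\frac1{1-\alpha}\,\omega^T(Q^*_\mu-J^*).
$$

Proving this identity already takes (1) and the sum (2), with $J^*$ in place of $V$. Since the identity does not involve $Q$, a second argument is then needed to pass from $Q\le FQ$ to $Q_\mu\le J^*$. Similarly, [5, Theorem 2] bounds the loss by averages of the residual $FQ-Q$, and leaves $FQ\le Q^*$ to be shown. Taking $V=Q_\mu$ in (2) makes the second argument unnecessary.

The chain (3) needs only $\tilde J^*\ge0$, provided its last equality is replaced by $\le$. The bound therefore holds under the weaker hypothesis $Q_\mu\le J^*$. If one does invoke Bellman's equation $J^*=\min_uQ^*(\cdot,u)$, this covers the hypothesis $Q\le Q^*$ of [3] in the finite case.

## 4 The Linear Programming Constraints

The linear program of [1] relies on the fact that every feasible $Q$ lies below $Q^*$. We did not assume this fact, but it can be read off from the new problem. The same is true of the fact that $F$ has no fixed point other than $Q^*$.

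**Theorem 2.** *If $Q\le FQ$, then $Q\le Q^*$. If $Q=FQ$, then $Q=Q^*$.*

*Proof.* We keep the notation of the previous proof. The first claim follows from

$$
Q-V\le\tilde g\le\tilde Q^*=Q^*-V.
$$

If $Q=FQ$, then $\tilde g=Q-V$, so $\tilde g_\mu=0$ and $0\le\tilde J^*\le\tilde J^\mu=0$. Hence $\tilde Q^*=\tilde g$, which says that $Q^*=Q$. ∎

Both statements are classical. The second shows that no work is concealed in our definition of $Q^*$: a reader who defines $Q^*$ as a solution of $Q=FQ$ obtains the same function, and hence the same Theorem 1.

## 5 Example

We illustrate the change of cost on a problem with one state and two actions $a$ and $b$, where $g(a)=0$ and $g(b)=1$. For $\delta>0$, take $Q(a)=-\alpha\delta$ and $Q(b)=-\delta$. Then $V=-\delta$ and $FQ=g-\alpha\delta\ge Q$. The unique greedy policy chooses the worse action $b$.

The new cost is $\tilde g=g+(1-\alpha)\delta$, which gives

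$$
\tilde J^*=\delta,\qquad \tilde J^\mu=\frac1{1-\alpha}+\delta,\qquad \tilde Q^*_\mu=1+\delta.
$$

The two inequalities in (3) become

$$
\frac1{1-\alpha}\le\frac1{1-\alpha}+\delta\le\frac{1+\delta}{1-\alpha}.
$$

Both are tight in the limit $\delta\to0$, so the factor $1/(1-\alpha)$ in Theorem 1 cannot be reduced.

## 6 Conclusions

We gave a short proof of the performance bound of [1] for finite discounted problems. The hypothesis $Q\le FQ$ makes $FQ-\min_uQ$ a nonnegative stage cost for an equivalent problem. The bound follows from this nonnegativity, with no appeal to fixed point theory.

## References

1. R. Cogill, M. Rotkowitz, B. Van Roy, and S. Lall, "An approximate dynamic programming approach to decentralized control of stochastic systems," in *Control of Uncertain Systems: Modelling, Approximation, and Design*, Springer, 2006. Earlier version in *Proceedings of the 2004 Allerton Conference on Communication, Control, and Computing*, pp. 1040–1049.
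2. D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Operations Research*, vol. 51, no. 6, pp. 850–865, 2003.
3. P. N. Beuchat, A. Georghiou, and J. Lygeros, "Performance guarantees for model-based approximate dynamic programming in continuous spaces," arXiv:1602.07273.
4. S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *Proceedings of the International Conference on Machine Learning*, pp. 267–274, 2002.
5. T. Xie and N. Jiang, "Q\* approximation schemes for batch reinforcement learning: a theoretical comparison," arXiv:2003.03924, 2020.
6. A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: theory and application to reward shaping," *Proceedings of the International Conference on Machine Learning*, pp. 278–287, 1999.
7. D. B. Johnson, "Efficient algorithms for shortest paths in sparse networks," *Journal of the ACM*, vol. 24, no. 1, pp. 1–13, 1977.
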